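# A short proof of the convergence of the Predual Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the convergence theorem of Malgouyres and Zeng for the Predual Proximal Point Algorithm (PPPA). The hypotheses are theirs: the dictionary positively generates the space, the norm of the datum exceeds the tolerance, the proximal parameters are nonnegative and bounded, and each step is solved exactly.

The difficult part of the theorem is the quadratic growth of the predual objective. We obtain it on the whole feasible set by evaluating one positive definite quadratic form. Beyond elementary convexity and linear algebra, the proof uses only the Kuhn-Tucker theorem, which is already needed to define the algorithm.

The resulting estimates hold from the first iteration and do not require monotone parameters.

**AMS Classification:** 90C25, 65K05, 49N15

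**Keywords:** Basis Pursuit, proximal point algorithm, quadratic growth, linear convergence

## 1 Introduction

### 1.1 Recollection on the model and its predual

Basis Pursuit Denoising [2] approximates a datum $b\in\mathbb R^N$ by a sparse combination of the columns of an $N$-by-$P$ matrix $A$. Malgouyres and Zeng [10] study its nonnegative form with a tolerance $\tau>0$:

$$
(D)\qquad \min\ \|x\|_1\quad\text{subject to } x\in\mathbb R^P_+,\ \ \|Ax-b\|\le\tau .
$$

Their algorithm, the PPPA, runs the proximal point method on the predual problem

$$
(P)\qquad \min\ \tau\|d\|-b^\top d\quad\text{subject to } A^\top d\le \mathbf 1_P .
$$

Their main result [10, Theorem 1] says that the iterates converge to the solution $c^*$ of $(P)$ and that the multipliers of the proximal steps approach the solution set of $(D)$. For nonincreasing parameters, it also gives linear rates from some iteration on.

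The rates come from the quadratic growth of the objective of $(P)$ around $c^*$. This growth is not evident, since the objective is linear along the ray $\mathbb R_+c^*$.

### 1.2 Existing approaches to the theorem

#### 1.2.1 The original proof

The proof in [10, Section 2.3] is the only one we know that is written for this theorem. It takes the uniqueness of $c^*$ from Zeng's thesis and expands the objective to second order. It then cuts the feasible set along a cone and treats the two pieces separately, with a further distinction of signs on one of them. Three results of Rockafellar [12, Theorems 1 and 2, Proposition 7] then give convergence and the rate.

#### 1.2.2 Error bounds for structured problems

A more recent route to quadratic growth is due to Zhou and So [13] and Drusvyatskiy and Lewis [4, Section 4]. See [7] for later developments. One uses a multiplier to write the optimality gap as a sum of two nonnegative terms. Each term is compared with the squared distance to its own zero set, and a linear regularity theorem such as that of [1] combines the two distances.

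The statements in [4, Section 4] and [13] assume that one summand is smooth, but the scheme can be adapted to $(P)$. It then requires three estimates: the growth of the norm away from a ray, Hoffman's bound [6] for a face of the feasible set, and the linear regularity of the ray and the face.

We keep the decomposition of the gap. A single identity replaces the three estimates.

#### 1.2.3 From growth to contraction

It is classical that growth conditions make the proximal point method converge linearly [12, 9]. Our argument for this step is the usual one, through the restricted secant inequality (see [8, Section 3]). Gu and Yang [5] have already pointed out that a one-step analysis needs no monotonicity of the parameters. For the multipliers, we shorten the argument of [10].

### 1.3 Sketch of the proof

At a feasible point $d$, the two terms of the optimality gap play different roles.

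- The first controls the squared distance from $d$ to the line $\mathbb Rc^*$, by a difference of squares.
- The second is a linear form in $d-c^*$, and this form is not zero on that line.

The squared distance to the line plus the square of the linear form is a positive definite quadratic form in $d-c^*$. This gives quadratic growth and the uniqueness of $c^*$ at once, with no expansion, case distinction or polyhedral error bound. Since the growth is global, no preliminary convergence theorem is needed either.

### 1.4 Notation and hypotheses

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l^1$ norm and $\mathbf 1_P$ for the vector of $P$ ones. Inequalities between vectors are entrywise. The solution set of $(D)$ is $\mathcal S$.

As in [10], we assume throughout that

$$
\{Ax : x\in\mathbb R^P_+\}=\mathbb R^N\qquad\text{and}\qquad \|b\|>\tau>0 .
$$

Let $F=\{d : A^\top d\le\mathbf 1_P\}$. This closed set contains $0$. It is bounded, because each signed coordinate vector equals $Ax$ for some $x\ge0$, and $(Ax)^\top d\le\|x\|_1$ on $F$. We put

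$$
R=\max_{d\in F}\|d\|,\qquad
g(d)=\begin{cases}\tau\|d\|-b^\top d&\text{if } d\in F,\\ +\infty&\text{otherwise.}\end{cases}
$$

The subgradients of $\|\cdot\|$ at a point $c$, zero or not, are the vectors $u$ such that $\|u\|\le1$ and $c=\|c\|u$.

### 1.5 Organization of the paper

Section 2.1 recalls the optimality conditions, Section 2.2 states the theorem and Section 2.3 proves it. Section 3 contains three complements, on which the proof does not depend. Section 4 lists some remaining questions.

## 2 Building the proof

### 2.1 The optimality conditions

We use the Kuhn-Tucker theorem in the following form [11, Theorems 28.2 and 28.3, Corollary 28.4.1]. It applies because $F$ is compact and $d=0$ satisfies the constraints strictly.

> Let $\varphi:\mathbb R^N\to\mathbb R$ be convex. Then $\varphi$ has a minimizer on $F$, and the dual function
> $$x\mapsto\inf_{d\in\mathbb R^N}\big[\varphi(d)+x^\top(A^\top d-\mathbf 1_P)\big]$$
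> has a maximizer on $\mathbb R^P_+$. A pair $(c,x)\in F\times\mathbb R^P_+$ consists of such a minimizer and such a maximizer if and only if
> $$-Ax\in\partial\varphi(c)\qquad\text{and}\qquad c^\top Ax=\|x\|_1. \tag{1}$$

For $\varphi(d)=\tau\|d\|-b^\top d$, the dual function on $\mathbb R^P_+$ is $-\|x\|_1$ if $\|Ax-b\|\le\tau$, and $-\infty$ otherwise. Its set of maximizers is therefore $\mathcal S$.

Fix any solution $c^*$ of $(P)$ and any $x^*\in\mathcal S$, and put $y=Ax^*$. Since $\|b\|>\tau$, we have $x^*\ne0$. So (1) reads

$$
b=\tau u+y,\qquad y^\top c^*=\|x^*\|_1>0, \tag{2}
$$

where $u$ is a subgradient of the norm at $c^*$. In particular $c^*\neq0$, $u=c^*/\|c^*\|$ and $y^\top u>0$.

### 2.2 The algorithm and its convergence

Given $c^0\in\mathbb R^N$ and parameters $\alpha_m\ge0$, the PPPA computes

$$
c^{m+1}\in\operatorname{argmin}_{d}\ \big[g(d)+\alpha_m\|d-c^m\|^2\big], \tag{3}
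$$

together with an arbitrary maximizer $x^m\in\mathbb R^P_+$ of the dual function associated with

$$
\varphi(d)=\tau\|d\|-b^\top d+\alpha_m\|d-c^m\|^2 .
$$

In [10, Table 1], $x^m$ is computed first, and $c^{m+1}$ is recovered by minimizing the Lagrangian in $d$. For $\alpha_m>0$ this gives (3), by (1) and strict convexity. For $\alpha_m=0$ the Lagrangian has several minimizers, and the choice is fixed by (3), which is equation (7) of [10].

For this step, (1) reads

$$
b=\tau u^m+Ax^m+2\alpha_m(c^{m+1}-c^m),\qquad (c^{m+1})^\top Ax^m=\|x^m\|_1, \tag{4}
$$

with $\|u^m\|\le1$ and $c^{m+1}=\|c^{m+1}\|u^m$.

**Theorem 1** *Under the hypotheses of Section 1.4, $(P)$ has a unique solution $c^*$, and $c^*\ne0$. There is $t>0$, depending only on $A$, $b$ and $\tau$, such that the following holds for every $c^0$ and every bounded nonnegative sequence $(\alpha_m)$.*

1. *The sequence $(c^m)$ converges to $c^*$, and*
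$$
\|c^{m+1}-c^*\|\le\frac{t\alpha_m}{1+t\alpha_m}\,\|c^m-c^*\|\qquad\text{for all } m\ge0 .
$$

2. *For every $x^*\in\mathcal S$, the sequence $(Ax^m)$ converges to $Ax^*$, and*
$$
\|Ax^m-Ax^*\|\le\Big(4\alpha_m+\frac{2\tau}{\|c^*\|}\Big)\|c^m-c^*\|\qquad\text{for all } m\ge0 .
$$

3. *The distance $\operatorname{dist}(x^m,\mathcal S)$ converges to $0$.*

This contains [10, Theorem 1], where the two estimates are stated for nonincreasing $(\alpha_m)$ and large $m$. The factor in point (2) is the same as in [10]. The factor in point (1) is at most the factor $t_m$ of [10], since

$$
\frac{t\alpha_m}{1+t\alpha_m}\le\frac{t\alpha_m}{\sqrt{1+t^2\alpha_m^2}}=\frac{t}{\sqrt{t^2+\alpha_m^{-2}}}=t_m ,
$$

with $t_m=0$ when $\alpha_m=0$. The asymptotic ratio stated in [10] is $\limsup t_m$, so it follows as well.

### 2.3 Proof of Theorem 1

We keep the notation of Section 2.1 and write $e_m=\|c^m-c^*\|$.

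#### 2.3.1 Proof of Theorem 1, point (1)

For $d\in F$, put

$$
p=\|d\|-u^\top d\ge0,\qquad q=y^\top(c^*-d)=(x^*)^\top(\mathbf 1_P-A^\top d)\ge0 .
$$

Substituting $b=\tau u+y$ into $g$ gives

$$
g(d)-g(c^*)=\tau p+q. \tag{5}
$$

Consider the quadratic form

$$
Q(h)=\big[\|h\|^2-(u^\top h)^2\big]+(y^\top h)^2 .
$$

The bracket is the squared distance from $h$ to the line $\mathbb Ru$, and $y^\top u\neq0$. Hence $Q$ is positive definite. Let $\lambda>0$ be its smallest eigenvalue. As $c^*$ lies on that line, the bracket has the same value at $d-c^*$ as at $d$. Therefore

$$
\lambda\|d-c^*\|^2\le Q(d-c^*)=(\|d\|+u^\top d)\,p+q^2\le 2R\,\big(p+\|y\|\,q\big). \tag{6}
$$

With $t=4R\max(1/\tau,\|y\|)/\lambda$, relations (5) and (6) give

$$
\|d-c^*\|^2\le\frac t2\,\big(g(d)-g(c^*)\big)\qquad\text{for all } d\in F. \tag{7}
$$

In particular $c^*$ is the only solution of $(P)$. Thus $u$, $y=b-\tau u$ and $t$ depend only on $A$, $b$ and $\tau$.

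By (3), the vector $2\alpha_m(c^m-c^{m+1})$ is a subgradient of $g$ at $c^{m+1}$. Using (7), the subgradient inequality and the Cauchy-Schwarz inequality, we get

$$
e_{m+1}^2\le t\alpha_m\,(c^m-c^{m+1})^\top(c^{m+1}-c^*)\le t\alpha_m\,\big(e_me_{m+1}-e_{m+1}^2\big).
$$

Hence $(1+t\alpha_m)e_{m+1}\le t\alpha_me_m$, which is the required estimate. Since $(\alpha_m)$ is bounded, the contraction factors are bounded by a constant less than $1$, and $e_m\to0$.

#### 2.3.2 Proof of Theorem 1, point (2)

Subtracting the first equations of (2) and (4) gives

$$
Ax^m-y=2\alpha_m(c^m-c^{m+1})-\tau(u^m-u).
$$

We have $\|c^m-c^{m+1}\|\le e_m+e_{m+1}\le 2e_m$. Also, the vector

$$
\|c^*\|(u^m-u)=(c^{m+1}-c^*)+\big(\|c^*\|-\|c^{m+1}\|\big)u^m
$$

has norm at most $2e_{m+1}$. So

$$
\|Ax^m-y\|\le4\alpha_me_m+\frac{2\tau}{\|c^*\|}\,e_{m+1}. \tag{8}
$$

Point (2) follows, because $e_{m+1}\le e_m\to0$, $(\alpha_m)$ is bounded and $x^*\in\mathcal S$ was arbitrary.

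#### 2.3.3 Proof of Theorem 1, point (3)

By the second equations of (4) and (2), and the two points just proved,

$$
\|x^m\|_1=(c^{m+1})^\top Ax^m\longrightarrow (c^*)^\top y=\|x^*\|_1 .
$$

Thus $(x^m)$ is bounded. Each of its accumulation points $\bar x$ satisfies $\bar x\ge0$, $A\bar x=Ax^*$ and $\|\bar x\|_1=\|x^*\|_1$, and so belongs to $\mathcal S$. Hence $\operatorname{dist}(x^m,\mathcal S)\to0$. $\square$

## 3 Details on the convergence rates

The hypotheses and notation of Section 2 remain in force.

### 3.1 An explicit value of $t$

Normalizing $y$ in the form $Q$ gives a constant that does not involve the unknown solution.

**Proposition 2** *Let $a$ be the largest Euclidean norm of a column of $A$. Then (7), and hence Theorem 1, holds with*

$$
t=\frac{8a^2R^3}{\min(\tau,\ \|b\|-\tau)} .
$$

*Proof.* Put $n=y/\|y\|$ and $\gamma=u^\top n$. By (2) and $\|y\|\le a\|x^*\|_1$,

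$$
\gamma=\frac{\|x^*\|_1}{\|c^*\|\,\|y\|}\ge\frac1{aR},\qquad \|y\|\ge\|b\|-\tau .
$$

The symmetric matrix $uu^\top-nn^\top$ has rank at most $2$ and trace $0$, and its square has trace $2-2\gamma^2$. Its largest eigenvalue is therefore $\sqrt{1-\gamma^2}\le1-\gamma^2/2$. So the smallest eigenvalue of $I-uu^\top+nn^\top$ is at least $\gamma^2/2$. Repeating (6) with this form gives

$$
\frac{\|d-c^*\|^2}{2a^2R^2}\le 2R\Big(p+\frac q{\|y\|}\Big)\le\frac{2R\,(\tau p+q)}{\min(\tau,\ \|b\|-\tau)} ,
$$

and (5) concludes the proof. $\square$

### 3.2 A rate for the multipliers

A rate for $(x^m)$ is asked for in [10, Section 4]. Dual quadratic growth is known to give rates for the optimality residuals of augmented Lagrangian methods [3]. Here, Hoffman's theorem [6] turns such residuals into a distance to $\mathcal S$. It states that if a finite system $Bx\le\beta$ has a nonempty solution set $X$, then there is $H$ such that

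$$
\operatorname{dist}(x,X)\le H\,\|\max(Bx-\beta,0)\|\qquad\text{for all } x .
$$

**Proposition 3** *There is $C>0$, depending only on $A$, $b$ and $\tau$, such that*

$$
\operatorname{dist}(x^m,\mathcal S)\le C\alpha_m\|c^m-c^*\|\qquad\text{for all } m\ge0 .
$$

*Proof.* The linear system $x\ge0$, $Ax=y$, $\mathbf 1_P^\top x=\|x^*\|_1$ is solved by $x^*$, and all its solutions lie in $\mathcal S$. The vector $x^m$ is nonnegative. By (2) and (4), it also satisfies

$$
\big|\mathbf 1_P^\top x^m-\|x^*\|_1\big|\le R\,\|Ax^m-y\|+\|y\|\,e_{m+1}.
$$

By (8) and $e_{m+1}\le t\alpha_me_m$, every residual of the system at $x^m$ is at most a constant times $\alpha_me_m$. Hoffman's theorem gives the result. $\square$

### 3.3 Sharpness of the contraction factor

Take $N=2$, $A=[\,I,\,-I\,]$, $\tau=1$ and $b=(2,0)$. Then (2) holds with $c^*=(1,0)$ and $x^*=(1,0,0,0)$. For positive $\alpha_m$, put $s_0=1$ and let $s_{m+1}\in(0,s_m)$ be the solution of

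$$
2\alpha_m(s_m-s_{m+1})=\frac{s_{m+1}}{\sqrt{1+s_{m+1}^2}} .
$$

The vectors $c^m=(1,s_m)$ and $x^m=\big(2-(1+s_{m+1}^2)^{-1/2},0,0,0\big)$ satisfy (4), so they are iterates of the PPPA. Since $e_m=s_m$,

$$
e_{m+1}\ge\frac{2\alpha_m}{1+2\alpha_m}\,e_m .
$$

The factor in Theorem 1 therefore cannot be improved in general, except through the value of $t$. In particular, for constant positive parameters the convergence need not be faster than linear.

## 4 Perspectives

- Theorem 1, like the original theorem, assumes exact steps. It would be useful to analyze the inner stopping rule used in the experiments of [10].
- When $\mathcal S$ is not a singleton, Proposition 3 does not make $(x^m)$ converge to a point. That would require a rule for selecting $x^m$, and we have not studied whether the warm start of [10] provides one.
- We have not tried to optimize the dependence on $a$ and $R$ in Proposition 2.
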